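# A Short Proof That Coverage Functions Cannot Be Optimized from Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coverage functions can be learned from samples, and they can be approximately maximized given a value oracle. Can they be maximized from samples? Balkanski, Rubinstein, and Singer showed that they cannot: under a cardinality constraint, polynomially many uniformly random feasible sets do not suffice for an $n^{-1/4+\epsilon}$-approximation. The core of their proof is a pair of coverage functions that agree on small sets and are far apart on large ones. They obtain this pair by showing that a linear system is solvable and bounding its solution through determinants.

We give a short, self-contained proof in which the pair is written down explicitly and verified by summing a geometric series. A small change to the argument improves the bound to $n^{-1/3+\epsilon}$, which is tight. It also improves the known bound for arbitrary sampling distributions from $n^{-1/5+\epsilon}$ to the tight $n^{-1/4+\epsilon}$.

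## 1 Introduction

An objective is often known only through observations. We see which sets were chosen in the past and what each was worth, and we must choose a better one. Balkanski, Rubinstein, and Singer [1] proved that this can be hopeless even for coverage functions. This is surprising because these functions are learnable to high accuracy [3], and the greedy algorithm maximizes them within a factor of $1-1/e$ [7]. The obstacle is already visible in a small example.

**Example: pairs do not predict large sets.** Suppose that each element covers one private item and one item shared by all elements, each of unit weight. Then $y$ elements are worth $y+\min\{y,1\}$. Suppose instead that the elements cover independent halves of a universe of weight $4$. Then $y$ elements are worth $4(1-2^{-y})$. In both cases one element is worth $2$ and two elements are worth $3$. Yet the first function grows linearly, and the second never exceeds $4$.

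The main work in [1] is to obtain such an example with agreement up to any prescribed size $\ell$. We show that a single formula does this for every $\ell$.

### 1.1 Our Results

Unless stated otherwise, the feasible sets are those of size at most $k$, and samples are uniform over the feasible sets. Our main contribution is a simpler proof of the main theorem of [1].

**Theorem 1** (Balkanski, Rubinstein, and Singer)**.** *Fix $\epsilon>0$. For a suitable $k=k(n)$, some class of coverage functions on $n$ elements is not $n^{-1/4+\epsilon}$-optimizable from samples.*

We keep three ingredients of [1]: hiding one good block among many bad ones, a union bound showing that samples meet each block in few elements, and the basic coverage functions $C_p(y)=\sum_{s<y}(1-p)^s$.

We replace the technical core. In [1], the parameters $p$ are chosen by an induction that makes a matrix invertible. The solution of the resulting system is bounded with Cramer's rule and Hadamard's inequality and is split according to sign. Gap and curvature estimates then follow (Lemmas 3–6 there). Here we take
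$$p_j=\sin^2\frac{\pi j}{2\ell},\qquad 0\le j<2\ell,$$
and sum the $C_{p_j}$ over even $j$ for the good function and over odd $j$ for the bad one. Every coefficient is $1$, so there are no coefficients to solve for or to bound. A single additive estimate also replaces the gap and curvature conditions. Section 3 contains the entire proof.

The same pair gives two stronger results, which we prove in Section 4. Neither is needed for Theorem 1.

**Theorem 2.** *Theorem 1 holds with $n^{-1/3+\epsilon}$ in place of $n^{-1/4+\epsilon}$.*

In [1], the exponent $1/3$ is obtained for general monotone submodular functions, together with an $\tilde\Omega(n^{-1/3})$-approximation algorithm [1, Theorem 6]. Theorem 2 is therefore tight.

**Theorem 3.** *Fix $\epsilon>0$. For a suitable $k=k(n)$, coverage functions are not $n^{-1/4+\epsilon}$-optimizable from samples on any distribution, even one that draws infeasible sets.*

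### 1.2 Additional Related Work

The revised version [2] of [1] treats arbitrary distributions by adding masking elements. It proves an $n^{-1/5+\epsilon}$ bound for coverage functions, using the same linear system and determinant estimates. We know of no other proof that coverage functions are hard in this model. Theorem 3 borrows the masking idea, and it matches the $\tilde\Omega(n^{-1/4})$-approximation that [2, Theorem 3.1] achieves on a particular distribution. The paper [2] also has a weaker bound for universes of polynomial size, which we do not consider. As in [1], our universes are exponentially large. Chen, Sun, Zhang, and Zhang [4] obtain positive results when samples carry additional structural information.

The tools behind our pair are classical. Linial and Nisan [6] used Chebyshev polynomials to show that set systems which agree on small subfamilies can have very different unions, and Lemma 3 is an explicit instance of this phenomenon. The $p_j$ are Chebyshev points, and the identity we use is the one underlying Gauss–Chebyshev quadrature. Matching low moments is a standard way to prove lower bounds for support size estimation [8, 9]. Gao and Gao [5] recently used mixtures of Bernoulli rates with matching moments for adaptive inclusion–exclusion. Our proofs invoke none of these results.

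## 2 The Model

### 2.1 Preliminaries

Let $N$ be a ground set of $n$ elements. A *coverage function* is specified by finitely many *children*, each with a nonnegative weight and a set of *parents* in $N$. The value $f(S)$ is the total weight of the children that have a parent in $S$. Nonnegative linear combinations of coverage functions are coverage functions, since we can scale the weights and take the disjoint union of the children.

A set is *feasible* if its size is at most $k$. We write $\mathrm{OPT}(f)$ for the largest value of a feasible set. Logarithms are in base $2$.

### 2.2 Optimization from Samples

An algorithm receives pairs $(S_1,f(S_1)),\dots,(S_t,f(S_t))$, where the sets are drawn independently from a distribution $\mathcal D$, and returns a feasible set $A$. Its running time is unrestricted. Following [1], a class $\mathcal F$ is *$\alpha$-optimizable from samples* on $\mathcal D$ if some algorithm with $t=\mathrm{poly}(n,1/\delta)$ satisfies
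$$\Pr_{S_1,\dots,S_t}\big[\mathbf E[f(A)]\ge\alpha\cdot \mathrm{OPT}(f)\big]\ge 1-\delta$$
for all $f\in\mathcal F$ and $\delta>0$. The inner expectation is over the coins of the algorithm.

The *ratio* of an algorithm on $f$ is $\mathbf E[f(A)]/\mathrm{OPT}(f)$, where the expectation is now over both the samples and the coins. The guarantee above with $\delta=1/2$ implies a ratio of at least $\alpha/2$. It therefore suffices to show that every algorithm with polynomially many samples has ratio $o(\alpha)$ on some $f\in\mathcal F$.

## 3 Main Result: A Short Lower Bound for Coverage Functions

We first state what a hard class must satisfy, and then construct one.

### 3.1 A Framework for Hiding a Block

Let $T_1,\dots,T_m\subseteq N$ be disjoint *blocks* of size $k$. We want the function $f_r$ to get almost all of its value from $T_r$, while samples reveal nothing about $r$.

**Definition 1.** *Functions $f_1,\dots,f_m$ are $(B,\eta)$-hiding for $\mathcal D$ if the following hold.*

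- ***One valuable block.*** *For every $r$ and every feasible $S$, we have $|S\cap T_r|\le f_r(S)\le |S\cap T_r|+B$.*
- ***Agreement on samples.*** *For $S\sim\mathcal D$, we have $f_1(S)=\dots=f_m(S)$ with probability at least $1-\eta$.*

**Lemma 1.** *If $f_1,\dots,f_m$ are $(B,\eta)$-hiding, then every algorithm with $t$ samples has ratio at most $1/m+B/k+t\eta$ on some $f_r$.*

*Proof.* Run the algorithm on each $f_r$ with the same sampled sets and the same coins, and call the outputs $A_r$. Except with probability at most $t\eta$, all runs see the same input, so that $A_r=A_1$ for all $r$. Since the blocks are disjoint and $|A_1|\le k$, some $r$ satisfies $\mathbf E|A_1\cap T_r|\le k/m$. For this $r$,
$$\mathbf E[f_r(A_r)]\le \mathbf E|A_r\cap T_r|+B\le k/m+t\eta k+B,$$
whereas $\mathrm{OPT}(f_r)\ge f_r(T_r)\ge k$. □

Agreement on samples will follow from agreement on small sets.

**Lemma 2.** *If $S$ is a uniformly random feasible set and $k|T|\le n/2$, then $\Pr[|S\cap T|\ge\ell]\le 2^{-\ell}$ for every integer $\ell\ge1$.*

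*Proof.* Conditioned on its size, $S$ contains any given $\ell$ elements with probability at most $(k/n)^\ell$. Take a union bound over the at most $|T|^\ell$ subsets of $T$ of size $\ell$. □

### 3.2 Constructing the Good and the Bad Functions Explicitly

For $p\in[0,1]$ and integers $y\ge0$, let
$$C_p(y)=1+(1-p)+\dots+(1-p)^{y-1},$$
with $C_p(0)=0$. Thus $C_0(y)=y$, and $C_p(y)=(1-(1-p)^y)/p\le 1/p$ when $p>0$.

For every $T\subseteq N$, the function $S\mapsto C_p(|S\cap T|)$ is a coverage function. If $p=0$, give each element of $T$ a private child of weight $1$. If $p>0$, let $X$ contain each element of $T$ independently with probability $p$. Then $C_p(|S\cap T|)=\Pr[X\cap S\ne\emptyset]/p$. So for each $Y\subseteq T$ we take a child with parents $Y$ and weight $\Pr[X=Y]/p$.

Fix an integer $\ell\ge1$, and let $p_j=\sin^2\frac{\pi j}{2\ell}$ for $0\le j<2\ell$. The good and the bad functions are
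$$g=\sum_{j\text{ even}}C_{p_j},\qquad b=\sum_{j\text{ odd}}C_{p_j}.$$
The case $\ell=2$ is the example in the introduction.

**Lemma 3.** *We have $g(y)=b(y)$ for $0\le y\le\ell$. Moreover, $y\le g(y)\le y+\ell^3$ and $0\le b(y)\le\ell^3$ for all $y\ge 0$.*

*Proof.* Let $\omega=e^{\pi\sqrt{-1}/\ell}$, so that
$$1-p_j=\cos^2\frac{\pi j}{2\ell}=\frac{2+\omega^j+\omega^{-j}}4 .$$
For $y\le\ell$, the definition of $C_{p_j}(y)$ involves only powers of $1-p_j$ with exponent less than $\ell$. Expanding them writes $C_{p_j}(y)=\sum_{|d|<\ell}c_d\,\omega^{dj}$, with coefficients $c_d$ that do not depend on $j$. Hence
$$g(y)-b(y)=\sum_{|d|<\ell}c_d\sum_{j=0}^{2\ell-1}(-\omega^d)^j=0,$$
because each $-\omega^d=\omega^{d+\ell}$ is a $2\ell$-th root of unity other than $1$.

For the bounds, $g$ and $b$ have $\ell$ terms each, and the term $j=0$ of $g$ equals $y$. Every other term lies between $0$ and $1/p_j\le\ell^2$, since $\sin\frac{\pi j}{2\ell}\ge\sin\frac{\pi}{2\ell}\ge\frac1\ell$ for $0<j<2\ell$. □

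*Proof of Theorem 1.* Let $m=\lfloor(n/2)^{1/4}\rfloor$, $k=m^2$, and $\ell=\lceil\log^2n\rceil$. Fix $m$ disjoint blocks of size $k$, and define the coverage functions
$$f_r(S)=g(|S\cap T_r|)+\sum_{i\ne r}b(|S\cap T_i|),\qquad r=1,\dots,m.$$
By Lemma 3, we have $|S\cap T_r|\le f_r(S)\le|S\cap T_r|+m\ell^3$. By the same lemma, the $f_r$ agree on any set that meets every block in at most $\ell$ elements. Since $k^2\le n/2$, Lemma 2 shows that a sample violates this condition with probability at most $m2^{-\ell}$.

The functions are thus $(m\ell^3,m2^{-\ell})$-hiding. By Lemma 1, every algorithm with $t=\mathrm{poly}(n)$ samples has, on some $f_r$, ratio at most
$$\frac{1+\ell^3}{m}+tm2^{-\ell}=O(n^{-1/4}\log^6n)=o(n^{-1/4+\epsilon}).\qquad\square$$

**Remark.** With $\ell=\lceil n^{\epsilon/4}\rceil$, the ratio is $O(n^{-1/4+3\epsilon/4})$ for all $t\le 2^{n^{\epsilon/4}}/n$. So the theorem holds even with this many samples.

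## 4 Tight Bounds for Coverage Functions

### 4.1 Improving the Exponent for Uniform Samples

The additive term above is $m\ell^3$ because each block has its own copy of $g$ or $b$. We remove the factor $m$ by applying the pair to a random union of blocks.

Let $T=T_1\cup\dots\cup T_m$. Let $R$ be the random set that includes each whole block independently with probability $1/2$. Write $a(y)=g(y)-y$. This is the sum of the $C_{p_j}$ over even $j>0$, and $0\le a\le\ell^3$. Now define
$$f_r(S)=|S\cap T_r|+4\,\mathbf E_R\Big[\mathbf 1_{T_r\subseteq R}\;a(|S\cap R|)+\mathbf 1_{T_r\not\subseteq R}\;b(|S\cap R|)\Big].\tag{1}$$

**Lemma 4.** *The functions in (1) are coverage functions, and $|S\cap T_r|\le f_r(S)\le|S\cap T_r|+4\ell^3$ for all $S\subseteq N$. If $|S\cap T|\le\ell$, then $f_r(S)$ does not depend on $r$.*

*Proof.* Each $f_r$ is a nonnegative combination of coverage functions, and the bounds follow from $0\le a,b\le\ell^3$.

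If $|S\cap T|\le\ell$, then Lemma 3 gives $b(|S\cap R|)=a(|S\cap R|)+|S\cap R|$ for every $R$. Therefore
$$f_r(S)=|S\cap T_r|+4\,\mathbf E_R\big[\mathbf 1_{T_r\not\subseteq R}\,|S\cap R|\big]+4\,\mathbf E_R\big[a(|S\cap R|)\big].$$
The first expectation counts each element of $S\cap(T\setminus T_r)$ with probability $1/4$, and it never counts an element of $T_r$. The first two terms thus add up to $|S\cap T|$, and the third does not involve $r$. □

*Proof of Theorem 2.* Let $m=k=\lfloor(n/2)^{1/3}\rfloor$ and $\ell=\lceil\log^2n\rceil$. Then $k|T|=k^3\le n/2$. By Lemmas 2 and 4, the functions in (1) are $(4\ell^3,2^{-\ell})$-hiding. For $t=\mathrm{poly}(n)$, Lemma 1 bounds the ratio on some $f_r$ by
$$\frac{1+4\ell^3}{k}+t2^{-\ell}=O(n^{-1/3}\log^6n)=o(n^{-1/3+\epsilon}).\qquad\square$$

### 4.2 Improving the Exponent for Arbitrary Distributions

As in [2], we handle small samples by placing the blocks at random, and we mask large samples by letting them cover every child.

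*Proof of Theorem 3.* Let $m=k=\lfloor(n/6)^{1/4}\rfloor$ and $\ell=\lceil\log^2n\rceil$, and let $\mathcal D$ be any distribution on subsets of $N$. Choose the disjoint blocks uniformly at random, so that $T$ is a uniform set of size $k^2$. Give each element of $N$ an independent uniform color out of $k^2$ colors. Let $\mu(S)$ be the fraction of the colors that appear in $S$. With $f_r$ as in (1) and $W=k+4\ell^3$, define
$$F_r(S)=(1-\mu(S))f_r(S)+\mu(S)W.$$

*Coverage.* By Lemma 4, $f_r(N)\le W$. We can therefore represent $f_r$ by children of total weight exactly $W$, putting the surplus on a child with no parents. For a color $c$, make every element of color $c$ a parent of every child. The resulting coverage function equals $W$ if $c$ appears in $S$, and equals $f_r(S)$ otherwise. Its average over $c$ is $F_r$.

*One valuable block.* We have $0\le f_r\le W$, and $\mu(S)\le1/k$ for feasible $S$. Hence $f_r(S)\le F_r(S)\le f_r(S)+W/k$ for such $S$. Since $W/k\le5\ell^3$, the first property of Definition 1 holds with $B=9\ell^3$.

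*Agreement on samples.* The $F_r$ agree on $S$ if $\mu(S)=1$ or if $|S\cap T|\le\ell$. Fix $S$. If $|S|\ge k^2\ell$, then $S$ misses some color with probability at most $k^2e^{-\ell}$. If $|S|<k^2\ell$, then
$$\Pr[|S\cap T|\ge\ell]\le\binom{|S|}{\ell}\Big(\frac{k^2}{n}\Big)^{\ell}\le\Big(\frac{ek^4}{n}\Big)^{\ell}\le2^{-\ell}.$$
Averaging over $S\sim\mathcal D$, we can fix the blocks and the colors so that the $F_r$ disagree on a sample with probability at most $k^22^{-\ell}$.

The $F_r$ are then $(9\ell^3,k^22^{-\ell})$-hiding for $\mathcal D$. For $t=\mathrm{poly}(n)$, Lemma 1 bounds the ratio on some $F_r$ by
$$\frac{1+9\ell^3}{k}+tk^22^{-\ell}=O(n^{-1/4}\log^6n)=o(n^{-1/4+\epsilon}).\qquad\square$$
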